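# Where DREAM Goes on the Pareto Front: Scalarization, Task Collapse and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

DREAM is a federated multi-objective method that feeds momentum-smoothed task gradients into a ridge-regularized quadratic program. Its guarantees bring it close to the Pareto set but do not say which trade-off it returns. We answer this question for both of its weight updates. With any fixed ridge $\rho>0$, DREAM solves a single linear scalarization, given by the column sums of its task correction matrix. For strongly convex objectives, the last iterate reaches that solution at rate $\tilde{\mathcal O}(1/(NKT))$, with no error floor. When $\rho$ vanishes as in the linear-speedup schedule, we prove a scaling limit: the iterates travel along the Pareto set according to a deterministic projected differential equation on the simplex. Its drift is explicit, and it contains a curvature term produced by the lag of the momentum. This term can overcome the ridge. On symmetric quadratics with identical noise in all tasks, DREAM then abandons every task but one. After a small change to the noise, it circles the Pareto front periodically.

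## 1. Introduction

A model trained on conflicting objectives has to settle on a compromise. Multi-Objective Optimization (MOO) describes the admissible compromises by the Pareto set. This set contains balanced solutions, but it also contains the minimizer of each individual task. A guarantee of Pareto stationarity therefore leaves open how the tasks have been traded against each other.

The **Multiple-Gradient Descent Algorithm (MGDA)** (Fliege & Svaiter, 2000; Désidéri, 2012) descends along the shortest convex combination of the task gradients. It stops at any Pareto point, so its output depends on its initialization. Stochastic variants often replace the gradient matrix by a momentum average $M$ and add a **ridge** to the weight problem:

$$\min_{\lambda\in\omega}\ \tfrac12\|M\lambda\|^2+\tfrac\rho2\|\lambda\|^2, \tag{1}$$

where $\omega$ is the probability simplex. DREAM (Zhou et al., 2026) combines both devices with client-drift correction and a task correction matrix $\mathbf A$. It either solves (1) exactly (Exact-Update) or takes one projected gradient step per round (Step-Update).

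Its analysis treats the ridge and the momentum error as small perturbations, and within one round they are small. However, its linear-speedup schedule takes the server step $\eta$, the momentum parameter $\gamma$ and the ridge $\rho$ all of order $T^{-1/2}$. Then $\eta\rho T$ and $\eta\gamma T$ are both of order one, and along the Pareto set there is no restoring force to stop these perturbations from accumulating. This leads to our question: **which Pareto point does DREAM return?** We make three contributions.

**A Fixed Ridge Is a Scalarization.** For every $\rho>0$, both updates find stationary points of one fixed weighted sum of the objectives. In the strongly convex case we prove last-iterate convergence to its minimizer. This replaces the floors $\mathcal O(\rho^2)$ and $\mathcal O(\rho^2+\rho^{-6})$ of Zhou et al. (2026).

**A Scaling Limit on the Pareto Set.** Our main result identifies the trajectory when $\eta$, $\gamma$ and $\rho$ vanish together. The limit is deterministic, is the same for both updates, and remains valid when weights hit zero. We compute its drift in closed form and bound the approximation error.

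**Task Collapse and Cycles.** We analyze the limit on a symmetric quadratic problem. Below a critical ridge of about $\eta^2\sigma_0^2/(8\gamma NK)$, where $\sigma_0^2$ is the noise variance per coordinate, the task with the largest initial weight takes all the weight. With three tasks and slightly unequal noise, every nonconstant solution ends on a periodic orbit. The usual stationarity and Conflict-Avoidant (CA) distance guarantees hold throughout, so they detect neither behavior.

## 2. Related Work

The ridge in (1) is used to stabilize the weights by Fernando et al. (2023), Chen et al. (2024) and Zhang et al. (2025). It is usually charged as a bias and made small, or summable as in Li et al. (2026). CAGrad (Liu et al., 2021) and SDMGrad (Xiao et al., 2023) deliberately anchor the direction to the average gradient and can converge to stationary points of the average loss. Closest to our first result, Chayti et al. (2026) compare with uniform weights to remove an entropic regularizer from a Pareto-stationarity bound. They also observe that the averaged CA distance follows from a bound on the blended gradient. We use both ideas, and we keep the negative term supplied by the ridge in order to identify the limit.

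Noise is known to bias the MGDA direction (Liu & Vicente, 2024). Recent work improves stationarity rates or direction error in centralized (Huang & Chen, 2026; Chen, 2026) and federated (Zhao et al., 2026) settings. We know of no earlier result that determines the motion of a momentum-smoothed MGDA method along the Pareto set.

For a single objective, slow motion along a manifold of minimizers has been studied by Blanc et al. (2020) and Li et al. (2022), the latter building on Katzenberger (1991). There are extensions to momentum (Cowsik et al., 2022) and local steps (Gu et al., 2023), and Damian et al. (2021) obtain a log-determinant regularizer for label noise. In those settings the training loss is constant on the manifold. Here the motion exchanges loss between tasks, the manifold has corners, and the update is a nonsmooth function of the noisy gradients.

Our proof uses the perturbed test function method (Kushner, 1984). It also uses the fact that a weight step approximates a change in the losses, which underlies FAMO (Liu et al., 2023) and MGDA-FA (Zhang et al., 2025).

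## 3. Algorithm and Setting

There are $S\ge2$ tasks and $N$ fully participating clients, with objectives $f_j=\frac1N\sum_i f_{j,i}$ on $\mathbb R^p$. Norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. Write $u=\mathbf 1/S$ and $P=I-\mathbf 1\mathbf 1^\top/S$. The corrected objectives, their gradient matrix and their mean are

$$\phi_s=\sum_jA_{sj}f_j,\qquad G=[\nabla\phi_1,\dots,\nabla\phi_S],\qquad \bar\phi=\langle u,\phi\rangle=\frac1S\sum_j\Big(\sum_sA_{sj}\Big)f_j .$$

Let $d^*(x)$ be the shortest vector in $\{G(x)\lambda:\lambda\in\omega\}$. The point $x$ is Pareto stationary for $\phi$ when $d^*(x)=0$. We recall DREAM in the form of Zhou et al. (2026, Eq. 8).

**Client-Side Updates.** In round $t$, starting from $x_{j,i}^{t,0}=x_t$, client $i$ takes $K$ steps for each task:

$$x_{j,i}^{t,k+1}=x_{j,i}^{t,k}-\eta_l\big[\gamma g_{j,i}(x_{j,i}^{t,k},\xi_i^{t,k})+\gamma(c_j^t-c_{j,i}^t)+(1-\gamma)\bar\Delta_j^t\big].$$

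Here $c_{j,i}^{t+1}$ is the mean of these $K$ stochastic gradients, $c_j^{t+1}$ is its mean over clients, and $\bar\Delta_j^{t+1}=(1-\gamma)\bar\Delta_j^t+\gamma c_j^{t+1}$. All three start at zero.

**Server-Side Updates.** The server sets

$$M_t=[\bar\Delta_1^{t+1},\dots,\bar\Delta_S^{t+1}]\mathbf A^\top,\qquad d_t=M_t\lambda_t,\qquad x_{t+1}=x_t-\eta d_t .$$

Under Exact-Update, $\lambda_t$ is a measurable solution of (1) with $M=M_t$. Under Step-Update, $\lambda_0\in\omega$ is fixed and

$$\lambda_{t+1}=\operatorname{proj}_\omega\big(\lambda_t-\beta(M_t^\top d_t+\rho\lambda_t)\big).$$

Let $\mathbb I=1$ for Step-Update and $\mathbb I=0$ otherwise.

## 4. Theoretical Analysis

Each result states which of the following assumptions it uses.

**Assumption 4.1** (Smoothness and Noise). Each $f_{j,i}$ is $L_0$-smooth and $\bar\phi$ is bounded below. The samples $\xi_i^{t,k}$ are independent, with laws depending only on $i$. The estimator $g_{j,i}$ is unbiased and $\|g_{j,i}(x,\xi)-\nabla f_{j,i}(x)\|\le\sigma$.

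**Assumption 4.2** (Bounded Gradients). The gradients $\nabla f_{j,i}$ are uniformly bounded.

**Assumption 4.3** (Strong Convexity). Each $\phi_s$ is $\mu$-strongly convex.

Under Assumption 4.3, the Pareto points of $\phi$ are the points $x(\lambda)=\arg\min_x\langle\lambda,\phi(x)\rangle$ with $\lambda\in\omega$.

**Assumption 4.4** (Regularity). Each $\phi_s$ is $C^3$ and each $g_{j,i}(\cdot,\xi)$ is $L_0$-Lipschitz. For every $\lambda\in\omega$, the matrix $G(x(\lambda))$ is injective on $\mathbf 1^\perp$.

*Remark 4.5.* A sample may be a minibatch shared by all tasks or a tuple of independent minibatches. Assumptions 4.2 and 4.3 are alternatives and are never used together. Assumptions 4.1 and 4.2 match those of Zhou et al. (2026) for Step-Update and are stronger than theirs for Exact-Update.

Put $L=\sqrt S\|\mathbf A\|_2L_0$ and $\kappa=\eta/\gamma$. Throughout, $\rho\ge0$ and

$$0<\gamma\le1,\quad \kappa L\le\tfrac14,\quad K\eta_l\le c_0,\quad\text{and for Step-Update}\quad \eta\le\beta,\quad \beta\max\{\Gamma^2,\rho\}\le\tfrac18. \tag{2}$$

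The constants $c_0$ and $\Gamma$ come from Lemma A.2 and do not depend on the tuning parameters.

**Main Convergence Results**

We begin with the effect of the ridge.

**Theorem 4.6** (Fixed Ridge). *Suppose Assumption 4.1 holds, together with either 4.2 or 4.3. Let $\epsilon=\gamma\sigma^2/(NK)+K^2\eta_l^2$. For both updates and every $\rho\ge0$,*

$$\frac1T\sum_{t<T}\mathbb E\big[\|d^*(x_t)\|^2+\|d^*(x_t)-d_t\|^2+\rho\|\lambda_t-u\|^2\big]\le C\Big(\frac1{\eta T}+\epsilon\Big). \tag{3}$$

*If $\rho>0$ and $C_\rho=C(1+1/\rho)$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\bar\phi(x_t)\|^2\le C_\rho\Big(\frac1{\eta T}+\epsilon\Big), \tag{4}$$

*and under Assumption 4.3,*

$$\mathbb E\|x_T-x(u)\|^2\le Ce^{-\eta T/C_\rho}+C_\rho\,\epsilon. \tag{5}$$

*The constant $C$ depends only on $S,\mathbf A,L_0,\Gamma,\mu$ and $\bar\phi(x_0)-\inf\bar\phi$.*

**Corollary 4.7.** *Fix $\kappa$, $\beta$ and $\rho>0$, and let $T$ be large. With $\gamma=\sqrt{NK/T}$ and $K\eta_l\le(NKT)^{-1/4}$, the bounds (3) and (4) are $\mathcal O(1/\sqrt{NKT})$. Under Assumption 4.3, with $\eta=2C_\rho\log T/T$ and $K\eta_l\le1/T$,*

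$$\mathbb E\|x_T-x(u)\|^2=\tilde{\mathcal O}\big(\sigma^2/(NKT)+1/T^2\big).$$

The bound (3) has no additive $\rho$ term. It also improves the $\mathcal O(T^{-2/5})$ CA rate of Zhou et al. (2026) for Step-Update.

The limit in (5) depends neither on $x_0$ nor on $\rho$, and it depends on $\mathbf A$ only through its column sums. For example, the matrices $(1-\theta)I+\theta\mathbf 1\mathbf 1^\top/S$ were proposed to interpolate between MGDA and equal weighting. They all lead to the equal-weight solution.

When $\rho$ is of order $\gamma$, the right side of (5) no longer vanishes. Two objects govern this regime.

**Geometry of the Front.** At $x(\lambda)$, let $H_s=\nabla^2\phi_s$ and $H=\sum_s\lambda_sH_s$. Define

$$Q(\lambda)=PG^\top H^{-1}GP,$$

which is positive definite on $\mathbf 1^\perp$. Let $\Pi$ be the orthogonal projector onto the subspace orthogonal to all columns of $G$. Choose an orthonormal basis of this subspace in which $\kappa\Pi H\Pi$ is diagonal, with eigenvalues $k_m>0$.

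**Noise-Induced Drift.** Let $n_{s,i}=\sum_jA_{sj}(g_{j,i}-\nabla f_{j,i})$, and define at $x(\lambda)$

$$\Sigma^{ss'}=\frac1{N^2K}\sum_i\mathbb E[n_{s,i}n_{s',i}^\top],\qquad \Sigma^{s\lambda}=\sum_{s'}\lambda_{s'}\Sigma^{ss'},\qquad\Sigma^{\lambda\lambda}=\sum_s\lambda_s\Sigma^{s\lambda}.$$

With matrix entries taken in the chosen basis, set

$$b_s(\lambda)=\sum_m\frac{\Sigma^{s\lambda}_{mm}}{2+k_m}+\kappa\sum_{l,m}\frac{(H_s)_{lm}\,\Sigma^{\lambda\lambda}_{lm}\,\big[k_l+k_m+k_m(k_l-k_m)\big]}{(2+k_m)\big[2(k_l+k_m)+(k_l-k_m)^2\big]}. \tag{6}$$

Lemma C.3 shows that $b$ is Lipschitz and independent of the basis. For $r\ge0$, the **slow flow** is

$$Q(\Lambda)\dot\Lambda=-P\big(r\Lambda+b(\Lambda)-\zeta\big),\qquad \Lambda\in\omega,\quad\zeta\ge0,\quad\langle\zeta,\Lambda\rangle=0. \tag{7}$$

This is a projected dynamical system in the metric $Q$. On a compact convex set with a Lipschitz metric and a Lipschitz field, such a system has a unique absolutely continuous solution from every initial point, defined for all $\tau\ge0$ (Hauswirth et al., 2021, Sections 4–6). The velocity is a projection of a bounded field, so $\dot\Lambda$ and $\zeta$ are bounded.

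**Theorem 4.8** (Scaling Limit). *Suppose Assumptions 4.1, 4.3 and 4.4 hold. Fix $N,K,\kappa,\beta$, $r\ge0$ and $\bar\tau>0$, and take*

$$\eta=\kappa\gamma,\qquad\rho=r\gamma,\qquad\eta_l=\mathcal O(\gamma).$$

*Let $t_0=2\lceil\gamma^{-1}\log^2(1/\gamma)\rceil$, and let $\Lambda$ solve (7) with $\Lambda(0)=\lambda_{t_0}$. For both updates there are $c,C>0$ such that, for small $\gamma$, with probability at least $1-Ce^{-c\log^2(1/\gamma)}$,*

$$\max_{t_0\le t\le\bar\tau/(\eta\gamma)}\Big(\|\lambda_t-\Lambda(\eta\gamma t)\|+\|x_t-x(\Lambda(\eta\gamma t))\|\Big)\le C\gamma^{1/4}\log^{5/2}(1/\gamma).$$

*If $x_0=x(a)$ for some $a\in\omega$, the same holds with $\Lambda(0)=a$.*

**Corollary 4.9.** *Take $\gamma=c_1\sqrt{N/T}$ in Theorem 4.8. With $r=\Theta(1/N)$, this is the linear-speedup schedule of Zhou et al. (2026). If $x_0=x(a)$, then $x_T\to x(\Lambda(\kappa c_1^2N))$ in probability as $T\to\infty$, where $\Lambda(0)=a$.*

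The first $t_0$ rounds bring the iterate to the Pareto set, and they are a vanishing fraction of the run. The remaining rounds are spent moving along it. Adding identical clients does not shorten this motion, because $r$ and $b$ scale as $1/N$ while the horizon scales as $N$.

One might expect a diffusion, since $\eta\sqrt T$ is of order one. None appears because (1) makes $d_t$ almost orthogonal to the task gradients. What survives is the correlation between $d_t$ and the estimation error $M_t-G(x_t)$, both of size about $\sqrt\gamma$.

*Remark 4.10.* The first sum in (6) comes from noise stored in the momentum. For independent isotropic task noise of equal size, it is proportional to $\lambda_s$ and strengthens the ridge. The second sum comes from the lag of the momentum behind the fluctuating iterate. For shared isotropic noise, $\Sigma^{ss'}=\varsigma^2I$, we have up to a term common to all tasks

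$$b_s=\frac{\varsigma^2}{2}\,\frac{\partial}{\partial\lambda_s}\log\det\Big(2I+\kappa\sum_{s'}\lambda_{s'}\Pi H_{s'}\Pi\Big),$$

with $\Pi$ and the $H_{s'}$ held fixed. This term penalizes sharp tasks. The log-determinant is concave in $\lambda$, so it works against the convex ridge.

## 5. Worked Examples

We now analyze (7) on a problem whose objectives are fully symmetric. Take $\mathbf A=I$ and identical clients. For $x=(v,y)\in\mathbb R^S\times\mathbb R^S$, let

$$f_s(v,y)=\tfrac12\|v-\mathbf e_s\|^2+\tfrac12\|y\|^2+\tfrac12y_s^2 .$$

Then $x(\lambda)=(\lambda,0)$. A sample $\xi$ is uniform on $\{\pm\sigma_0\}^S$. For task $s$, it adds $(1+\alpha\mathbb 1[s=m+1])\xi_m$ to the $y_m$-coordinate of the gradient, with indices taken modulo $S$. Put $\varsigma^2=\sigma_0^2/(NK)>0$. The assumptions of Theorem 4.8 hold.

**Theorem 5.1** (Task Collapse). *Let $\alpha=0$, so that all tasks receive the same noise. Then (7) is the Euclidean projected gradient flow of*

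$$\Psi(\lambda)=\frac r2\|\lambda\|^2+\frac{\varsigma^2}2\sum_s\log(2+\kappa+\kappa\lambda_s).$$

- *If $r>\varsigma^2\kappa^2/(2(2+\kappa)^2)$, every solution converges to $u$.*
- *If $r<\varsigma^2\kappa^2/(8(1+\kappa)^2)$ and $\Lambda_s(0)$ is the unique largest coordinate, then $\Lambda$ reaches $\mathbf e_s$ in finite time and stays there.*

Both thresholds are asymptotic to $\varsigma^2\kappa^2/8$ as $\kappa\to0$, which gives the critical ridge quoted in the introduction. Below it, DREAM can start arbitrarily close to the balanced solution and, for large $c_1$ in Corollary 4.9, return the minimizer of one task. In particular, the factor $1/\rho$ in the noise term of (5) cannot be replaced by $o(1/\rho)$.

**Theorem 5.2** (Cycles). *Let $S=3$, $\alpha=\kappa/2$ and $0\le r\le\varsigma^2\kappa^2/32$. For all sufficiently small $\kappa$, the flow (7) has a nonconstant periodic orbit on which each of the three weights vanishes in turn. Every solution other than the constant $u$ joins this orbit in finite time.*

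The slow flow is therefore not always a gradient flow, even for quadratic objectives with additive noise. In this example, the task that DREAM neglects at round $T$ is an eventually periodic function of $c_1^2$.

## 6. Conclusion

With a fixed ridge, DREAM converges to a linear scalarization and has no error floor. Under its linear-speedup schedule, it follows an explicit flow on the Pareto set, in which the ridge competes with noise and momentum lag. That flow can balance the tasks, discard all but one, or cycle.

The scaling limit is proved for regular strongly convex problems over bounded intervals of slow time. We do not claim that its error exponent is sharp, and we do not compute the entry point $\lambda_{t_0}$ for starts outside the Pareto set. Non-convex fronts and partial participation remain open.

## A. Technical Lemmas

Write $G_t=G(x_t)$, and let $\mathcal F_t$ be generated by rounds $0,\dots,t$. The map $G$ is $L$-Lipschitz. With $M_{-1}=0$,

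$$M_t=(1-\gamma)M_{t-1}+\gamma(G_t+Z_t+B_t).$$

Here $Z_t$ and $B_t$ are the products with $\mathbf A^\top$ of the matrices whose $j$-th columns are, respectively,

$$\frac1{NK}\sum_{i,k}\big[g_{j,i}(x^{t,k}_{j,i},\xi_i^{t,k})-\nabla f_{j,i}(x^{t,k}_{j,i})\big],\qquad\frac1{NK}\sum_{i,k}\big[\nabla f_{j,i}(x^{t,k}_{j,i})-\nabla f_{j,i}(x_t)\big].$$

The first sum consists of martingale differences. Hence

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=0,\qquad \|Z_t\|\le\sqrt S\|\mathbf A\|_2\sigma,\qquad \mathbb E\|Z_t\|^2\le S\|\mathbf A\|_2^2\sigma^2/(NK).$$

Split the error $E_t=M_t-G_t$ as $U_t+D_t$, where the filtered noise $U_t$ and the lag $D_t$ satisfy

$$U_t=\sum_{k\le t}\gamma(1-\gamma)^{t-k}(Z_k+B_k),\qquad D_{t+1}=(1-\gamma)(D_t+G_t-G_{t+1}),\quad D_0=-(1-\gamma)G_0 .$$

For $a\in\omega$, define

$$V_t^a=\langle a,\phi(x_t)\rangle+\mathbb I\frac\eta{2\beta}\|\lambda_t-a\|^2+\kappa\|D_t\|^2,\qquad\theta_t(a)=\langle\lambda_t,\lambda_t-a\rangle-\tfrac18\|\lambda_t-u\|^2 .$$

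Note that $\theta_t(u)=\frac78\|\lambda_t-u\|^2$ and $\theta_t(a)\ge-1$.

**Lemma A.1** (Pathwise Descent). *If (2) holds and $\|M_t\|\le\Gamma$, then for every $a\in\omega$,*

$$V^a_{t+1}\le V^a_t-\tfrac\eta4\big(\|d_t\|^2+\|D_t\|^2\big)-\eta\rho\,\theta_t(a)+3\eta\|U_t\|^2. \tag{8}$$

*If $G_0a=0$, this remains true with $D_t$ replaced everywhere by $D_t'=D_t+(1-\gamma)^{t+1}G_0$.*

*Proof.* We first show that

$$\langle M_ta,d_t\rangle\ge\tfrac78\|d_t\|^2+\rho\,\theta_t(a)+\frac{\mathbb I}{2\beta}\big(\|\lambda_{t+1}-a\|^2-\|\lambda_t-a\|^2\big). \tag{9}$$

For Exact-Update this follows from $\langle M_t^\top d_t+\rho\lambda_t,a-\lambda_t\rangle\ge0$.

For Step-Update, put $v=M_t^\top d_t+\rho(\lambda_t-u)$. Projection onto $\omega$ is nonexpansive and ignores multiples of $\mathbf 1$, so

$$\|\lambda_{t+1}-a\|^2\le\|\lambda_t-a\|^2-2\beta\langle v,\lambda_t-a\rangle+\beta^2\|v\|^2 .$$

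By (2), $\frac\beta2\|v\|^2\le\frac18\|d_t\|^2+\frac\rho8\|\lambda_t-u\|^2$. This gives (9).

Smoothness and $\eta L\le\frac14$ give

$$\langle a,\phi(x_{t+1})-\phi(x_t)\rangle\le-\eta\langle M_ta,d_t\rangle+\eta\langle(D_t+U_t)a,d_t\rangle+\tfrac\eta8\|d_t\|^2 .$$

By Young's inequality,

$$\langle(D_t+U_t)a,d_t\rangle\le\tfrac34\|D_t\|^2+3\|U_t\|^2+\tfrac5{12}\|d_t\|^2 .$$

Since $\|G_t-G_{t+1}\|\le\gamma\|d_t\|/4$, convexity of the squared norm gives

$$\kappa\|D_{t+1}\|^2\le(\kappa-\eta)\|D_t\|^2+\tfrac\eta{16}\|d_t\|^2 .$$

Combining these inequalities proves (8). The sequence $D_t'$ obeys the same recursion as $D_t$, and $D_t'a=D_ta$ when $G_0a=0$. The same proof therefore applies to it. ∎

From now on, write $V_t=V_t^u-\inf\bar\phi\ge0$.

**Lemma A.2** (Boundedness). *Under Assumption 4.1 and either 4.2 or 4.3, there are $\Gamma,c_0>0$ such that (2) implies, for all $t$,*

$$\|M_t\|\le\Gamma,\qquad\|M_{t+1}-M_t\|\le2\gamma\Gamma,\qquad\|B_t\|\le3L_0\Gamma K\eta_l,\qquad\|x_{j,i}^{t,k}-x_t\|=\mathcal O(K\eta_l).$$

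*Under Assumption 4.3, the iterates also stay in a compact set that does not depend on the tuning parameters.*

*Proof.* Suppose all stochastic gradients computed so far have norm at most $\Gamma_0$. Then so do the control variates and the $\bar\Delta_j$, and each local step has length at most $3\eta_l\Gamma_0$. The four bounds follow with $\Gamma=\sqrt S\|\mathbf A\|_2\Gamma_0$. This settles the case of Assumption 4.2.

Under Assumption 4.3, strong convexity of $\langle\lambda_t,\phi\rangle$ gives

$$\mu\|x_t-x(u)\|\le\|d_t\|+\|D_t\|+\|U_t\|+\|G(x(u))\| .$$

Put $\bar\sigma=1+\sqrt S\|\mathbf A\|_2\sigma$. Whenever $\|U_t\|\le\bar\sigma$, smoothness and (2) give $V_t\le C_1(1+\|d_t\|^2+\|D_t\|^2)$, for a constant $C_1\ge1/L$ independent of the tuning parameters. If also $\|M_t\|\le\Gamma$, then (8) yields

$$V_{t+1}\le\Big(1-\frac\eta{4C_1}\Big)V_t+\frac\eta4(1+12\bar\sigma^2). \tag{10}$$

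Define

$$\bar V=\max\Big\{C_1(1+12\bar\sigma^2),\ \bar\phi(x_0)-\inf\bar\phi+\tfrac12+\frac{\|G_0\|^2}{4L}\Big\},\qquad\mathcal X=\{\bar\phi\le\inf\bar\phi+\bar V\}.$$

Let $\Gamma_0-\sigma$ bound all $\|\nabla f_{j,i}\|$ within distance one of the compact set $\mathcal X$. Choose $c_0$ with $3c_0\Gamma_0\max\{1,L\}\le1$.

We have $V_0\le\bar V$. Suppose $V_0,\dots,V_t\le\bar V$, so that $x_0,\dots,x_t\in\mathcal X$. By induction over the local steps, all local iterates through round $t$ stay within distance one of $\mathcal X$. Hence $\|M_t\|\le\Gamma$ and $\|B_k\|\le1$ for $k\le t$, so $\|U_t\|\le\bar\sigma$. Then (10) gives $V_{t+1}\le\bar V$. ∎

## B. Convergence Analysis with a Fixed Ridge

*Proof of Theorem 4.6.* The $Z_k$ are orthogonal and $\sum_k\gamma^2(1-\gamma)^{2k}\le\gamma$. With Lemma A.2, this gives $\mathbb E\|U_t\|^2\le C\epsilon$. Put $R_t=\|d_t\|^2+\|D_t\|^2+\rho\|\lambda_t-u\|^2$. Taking $a=u$ in (8),

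$$V_{t+1}\le V_t-\tfrac\eta4R_t+3\eta\|U_t\|^2. \tag{11}$$

Summing gives $\frac1T\sum_{t<T}\mathbb ER_t\le C(1/(\eta T)+\epsilon)$. Now (3) follows from

$$\|d^*(x_t)\|\le\|G_t\lambda_t\|\le\|d_t\|+\|D_t\|+\|U_t\| .$$

Next, $\nabla\bar\phi(x_t)=d_t-E_tu+M_t(u-\lambda_t)$. Hence

$$\|\nabla\bar\phi(x_t)\|^2\le C(1+1/\rho)(R_t+\|U_t\|^2),$$

which gives (4).

Under strong convexity, $\bar\phi-\inf\bar\phi\le\|\nabla\bar\phi\|^2/(2\mu)$. Thus $V_t\le C'(R_t+\|U_t\|^2)$ with $C'=C(1+1/\rho)\ge1/L$, and (11) becomes

$$V_{t+1}\le\Big(1-\frac\eta{4C'}\Big)V_t+\frac{13}4\eta\|U_t\|^2 .$$

Take expectations, iterate, and use $\frac\mu2\|x_T-x(u)\|^2\le V_T$ to obtain (5). ∎

## C. Analysis of the Scaling Limit

The proof of Theorem 4.8 has four steps. We localize the iterates, define a slow variable through the objective values, average the fast variables, and compare with (7). Set

$$\delta=\sqrt\gamma\log(1/\gamma),\qquad h=\eta\gamma,\qquad T=\lfloor\bar\tau/h\rfloor .$$

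All $\mathcal O(\cdot)$ constants are deterministic and uniform in $t$ and in small $\gamma$. We call an event *likely* if its probability is at least $1-Ce^{-c\log^2(1/\gamma)}$.

Let $\mathcal G_t=\{\max_{k\le t}\|U_k\|\le\delta\}\in\mathcal F_t$. The part of $U_t$ due to $B$ is $\mathcal O(\gamma)$. Each entry of the part due to $Z$ is a sum of martingale differences whose squared bounds total $\mathcal O(\gamma)$. By Azuma's inequality and a union bound, $\mathcal G_T$ is likely.

Write $q(a)=\min_x\langle a,\phi(x)\rangle$. Let $\lambda_t^+=\lambda_{t+1}$ for Step-Update and $\lambda_t^+=\lambda_t$ for Exact-Update.

### C.1. Localization

**Lemma C.1.** *For $t\ge t_0$, on $\mathcal G_t$,*

$$\|E_t\|+\|d_t\|+\|x_t-x(\lambda_t)\|=\mathcal O(\delta),\qquad\|\lambda_t^+-\lambda_t\|=\mathcal O(\gamma).$$

*If $x_0=x(a)$, then also $\|\lambda_{t_0}-a\|=\mathcal O(\delta\log(1/\gamma))$.*

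*Proof.* Let $\hat V_t=\min_{a\in\omega}(V_t^a-q(a))$, attained at $a_t$. Testing with $a=\lambda_t$ gives

$$\hat V_t\le\frac{\|G_t\lambda_t\|^2}{2\mu}+\kappa\|D_t\|^2\le C(\|d_t\|^2+\|D_t\|^2+\delta^2).$$

Applying (8) with $a=a_t$ therefore gives $\hat V_{t+1}\le(1-c\eta)\hat V_t+\mathcal O(\eta\delta^2)$. For $t\ge t_0/2$ we obtain $\hat V_t=\mathcal O(\delta^2)$, so $E_t$ and $x_t-x(a_t)$ are $\mathcal O(\delta)$.

It follows that $M_t=G(x(a_t))+\mathcal O(\delta)$ and $M_ta_t=\mathcal O(\delta)$. By Assumption 4.4 and compactness, $\|M_tv\|^2\ge m_0\|v\|^2$ on $\mathbf 1^\perp$ for a constant $m_0>0$. The solution $\lambda_t^*$ of (1) satisfies

$$\|M_t\lambda_t^*\|^2\le\|M_ta_t\|^2+\rho=\mathcal O(\delta^2).$$

For Step-Update, consider the map $\lambda\mapsto\operatorname{proj}_\omega(\lambda-\beta P(M_t^\top M_t+\rho I)\lambda)$. It sends $\lambda_t$ to $\lambda_{t+1}$ and is a $(1-\beta m_0)$-contraction of $\omega$ with fixed point $\lambda_t^*$. By Lemma A.2 it changes by $\mathcal O(\gamma)$ per round. Hence

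$$\|\lambda_{t+1}-\lambda_t\|\le(1-\beta m_0)\|\lambda_t-\lambda_{t-1}\|+\mathcal O(\gamma).$$

For $t\ge t_0$ this increment is $\mathcal O(\gamma)$, and so is $\|\lambda_t-\lambda_t^*\|\le\|\lambda_{t+1}-\lambda_t\|/(\beta m_0)$.

For both updates we now have $d_t=\mathcal O(\delta)$, and thus $\mu\|x_t-x(\lambda_t)\|\le\|G_t\lambda_t\|=\mathcal O(\delta)$.

If $x_0=x(a)$, use the second form of Lemma A.1. Since $D_0'=0$, the quantity $V_t^a-q(a)$ starts at $\mathcal O(\gamma)$ and grows by $\mathcal O(\eta\delta^2)$ per round. Thus $\|x_{t_0}-x_0\|=\mathcal O(\delta\log(1/\gamma))$. The last claim follows from Assumption 4.4 and

$$\|G_0(\lambda_{t_0}-a)\|\le\|G_{t_0}\lambda_{t_0}\|+L\|x_{t_0}-x_0\| .\qquad∎$$

### C.2. The Slow Variable

Choose a compact convex neighborhood $\omega'$ of $\omega$ in the hyperplane $\mathbf 1^\top\lambda=1$. Take it small enough that, for $\lambda\in\omega'$, the function $\langle\lambda,\phi\rangle$ is $\mu/2$-strongly convex and $G(x(\lambda))$ is injective on $\mathbf 1^\perp$. The definitions of $x(\cdot),q,Q,\Pi$ and $b$ extend to $\omega'$.

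By the implicit function theorem, $x(\cdot)$ is $C^2$ with derivative $-H^{-1}G$. The map $\Phi(\lambda)=P\phi(x(\lambda))$ is the gradient of $q$ along the hyperplane, and its derivative is $-Q$. So $q$ is strongly concave, and $\Phi$ is a $C^2$ diffeomorphism onto its image with Lipschitz inverse. Define

$$Y_t=P\big(\phi(x_t)-\mathbb I\tfrac\eta\beta\lambda_t\big),\qquad z_t=\Phi^{-1}(Y_t).$$

For $t\ge t_0$, on $\mathcal G_t$, Lemma C.1 gives $Y_t=\Phi(\lambda_t)+\mathcal O(\delta)$. Hence $z_t$ is well defined, $z_t=\lambda_t+\mathcal O(\delta)$ and $x_t=x(z_t)+\mathcal O(\delta)$.

The optimality conditions of either update read

$$M_t^\top d_t+\rho\lambda_t+\tfrac{\mathbb I}\beta(\lambda_t^+-\lambda_t)=\nu_t\mathbf 1+\zeta_t,\qquad\zeta_t\ge0,\quad\langle\zeta_t,\lambda_t^+\rangle=0. \tag{12}$$

Taking the inner product with $\lambda_t^+$ gives $\nu_t=\mathcal O(\delta^2)$. Consequently $\varepsilon_t:=\delta^2+\|\zeta_t\|$ is $\mathcal O(\delta)$. It is much smaller on average, and this is what lets us treat the boundary of the simplex.

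**Lemma C.2.** *On $\mathcal G_T$, for $t_0\le t<T$,*

$$Y_{t+1}-Y_t=\eta P(\rho\lambda_t+E_t^\top d_t-\zeta_t)+\mathcal O(\eta^2\delta^2). \tag{13}$$

*Moreover, $\|z_{t+1}-z_t\|=\mathcal O(\eta\varepsilon_t)$ and $\sum_{t=t_0}^{T-1}\eta\varepsilon_t=\mathcal O(\delta^2/\gamma)$.*

*Proof.* By Taylor expansion and (12), the increment of $\phi(x_t)-\mathbb I\frac\eta\beta\lambda_t$ is

$$\eta(\rho\lambda_t+E_t^\top d_t-\nu_t\mathbf 1-\zeta_t)+\mathcal O(\eta^2\delta^2).$$

Applying $P$ gives (13) and the bound on $z_{t+1}-z_t$. Now take the inner product with $\mathbf 1$ instead, and sum over $t$. The increments telescope to $\mathcal O(1)$. Since $\zeta_t\ge0$,

$$\sum_t\eta\|\zeta_t\|_1=\mathcal O(1+\eta T\delta^2)=\mathcal O(\delta^2/\gamma).\qquad∎$$

### C.3. Averaging the Fast Variables

Fix $z\in\omega'$ and evaluate $\Pi,H_s,H,\Sigma$ at $x(z)$. For $X=(w,E)\in\mathbb R^p\times\mathbb R^{p\times S}$, write $E^s$ for the $s$-th column of $E$, and define

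$$\mathsf d=\Pi(w+Ez),\qquad\mathcal A(z)X=\Big(-\kappa\Pi H\mathsf d-(I-\Pi)w,\ \big(-E^s+\kappa H_s\mathsf d\big)_s\Big).$$

Let $\hat\Sigma(z)$ be the covariance on this space that is zero in the $w$-block and has blocks $\Sigma^{ss'}$ in the $E$-block.

**Lemma C.3.** *For each $s$ there is a symmetric operator $\Theta_s(z)$, of class $C^1$ in $z$, such that for all $X$,*

$$2\langle\Theta_sX,\mathcal AX\rangle=-\langle E^s,\mathsf d\rangle,\qquad\text{and}\qquad\operatorname{tr}(\Theta_s\hat\Sigma)=b_s(z).$$

*In particular, $b$ is Lipschitz.*

*Proof.* Put $\mathsf K_s=\kappa\Pi H_s\Pi$ and $\mathsf K=\sum_sz_s\mathsf K_s$. Along $\dot X=\mathcal AX$, the component $(I-\Pi)w$ decays, and

$$\Pi\dot w=-\mathsf K\mathsf d,\qquad\dot{\mathsf d}=\Pi w-\mathsf d .$$

Thus $\ddot{\mathsf d}+\dot{\mathsf d}+\mathsf K\mathsf d=0$, with $\mathsf K$ positive definite on the range of $\Pi$. So $\mathsf d$ decays, and then so do $\Pi w$ and $E$. Hence $\mathcal A$ is Hurwitz. The Lyapunov equation for $\Theta_s$ therefore has a unique solution, which is $C^1$ in $z$.

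Consider the stationary Ornstein–Uhlenbeck process with drift $\mathcal AX$ and noise covariance $\hat\Sigma$. Itô's formula gives $\operatorname{tr}(\Theta_s\hat\Sigma)=\mathbb E\langle E^s,\mathsf d\rangle$. To compute this expectation, note that $w=\Pi w$ in stationarity. Restrict all matrices to the range of $\Pi$ and set

$$C_{dd}=\mathbb E\,\mathsf d\mathsf d^\top,\quad C_{dw}=\mathbb E\,\mathsf dw^\top,\quad C_{ww}=\mathbb E\,ww^\top,\quad C_{sd}=\mathbb E\,\Pi E^s\mathsf d^\top,\quad C_{sw}=\mathbb E\,\Pi E^sw^\top .$$

Stationarity of these five moments gives

$$2C_{dd}=C_{dw}+C_{dw}^\top+\Sigma^{zz},\qquad C_{ww}=C_{dw}+C_{dd}\mathsf K,\qquad\mathsf KC_{dw}+C_{dw}^\top\mathsf K=0,$$

$$2C_{sd}=\mathsf K_sC_{dd}+C_{sw}+\Sigma^{sz},\qquad C_{sw}=\mathsf K_sC_{dw}-C_{sd}\mathsf K .$$

In the eigenbasis of $\mathsf K$, the first three equations and the symmetry of $C_{ww}$ yield

$$(C_{dw})_{lm}=\frac{k_m(k_l-k_m)}{k_l+k_m}(C_{dd})_{lm},\qquad(C_{dd})_{lm}=\frac{(k_l+k_m)\Sigma^{zz}_{lm}}{2(k_l+k_m)+(k_l-k_m)^2}.$$

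The last two yield $C_{sd}(2I+\mathsf K)=\Sigma^{sz}+\mathsf K_s(C_{dd}+C_{dw})$. The trace of $C_{sd}$ is therefore (6). Finally, $\hat\Sigma$ is Lipschitz because the noise is bounded and Lipschitz in $x$. ∎

**Lemma C.4** (Averaging). *Let $e_t=\eta(E_t^\top d_t-\gamma b(z_t))$. On a likely subset of $\mathcal G_T$,*

$$\max_{t_0\le n\le T}\Big\|\sum_{t=t_0}^{n-1}e_t\Big\|=\mathcal O(\delta^3/\gamma).$$

*Proof.* For $x$ near the Pareto set, let $\Pi[x]$ project onto the orthogonal complement of $G(x)\mathbf 1^\perp$. The vector $w(x)=\Pi[x]G(x)\lambda$ is the same for all $\lambda$ with $\mathbf 1^\top\lambda=1$, and it is $C^2$ in $x$. Since $G(x(z))z=0$, at $x=x(z)$ we have $\Pi[x]=\Pi$ and $w=0$, and the derivative of $w$ is $\Pi H$.

Put $w_t=w(x_t)$ and $X_t=(w_t,E_t)$, so that $X_t=\mathcal O(\delta)$ on $\mathcal G_t$. In what follows, $\Pi,H,H_s$ and $\Theta_s$ are evaluated at $z_t$.

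By (12), $PG_t^\top d_t=\mathcal O(\varepsilon_t)$. The $S-1$ nonzero singular values of $G_tP$ are bounded below, so $d_t=\Pi[x_t]d_t+\mathcal O(\varepsilon_t)$. Also $\Pi[x_t]d_t=w_t+\Pi[x_t]E_t\lambda_t$ and $\Pi[x_t]=\Pi+\mathcal O(\delta)$. Hence

$$d_t=\Pi(w_t+E_tz_t)+\mathcal O(\varepsilon_t),\qquad(I-\Pi)w_t=\mathcal O(\delta^2). \tag{14}$$

Taylor expansion and $B_{t+1}=\mathcal O(\gamma)$ give

$$w_{t+1}=w_t-\eta\Pi Hd_t+\mathcal O(\gamma\delta^2),\qquad E^s_{t+1}=(1-\gamma)E^s_t+\eta H_sd_t+\gamma Z^s_{t+1}+\mathcal O(\gamma\delta^2).$$

With $\hat Z=(0,Z_{t+1})$, these identities and (14) say that

$$X_{t+1}=X_t+\gamma\mathcal A(z_t)X_t+\gamma\hat Z+\mathcal O(\gamma\varepsilon_t).$$

Let $\chi_t=\langle X_t,\Theta_s(z_t)X_t\rangle=\mathcal O(\delta^2)$. On $\mathcal G_T$, Lemmas C.2 and C.3 and the inequality $\gamma\le\varepsilon_t$ give

$$\chi_{t+1}-\chi_t=-\gamma\langle E_t^s,d_t\rangle+\big[2\gamma\langle\Theta_sX_t,\hat Z\rangle+\gamma^2\langle\hat Z,\Theta_s\hat Z\rangle\big]+\mathcal O(\gamma\delta\varepsilon_t). \tag{15}$$

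The matrix $Z_{t+1}$ differs by $\mathcal O(\eta_l)$ from the same noise average evaluated at the $\mathcal F_t$-measurable point $x_{t+1}$. On $\mathcal G_t$, the conditional covariance of $\hat Z$ is therefore $\hat\Sigma(z_t)+\mathcal O(\delta)$. So the bracket in (15) has conditional mean $\gamma^2b_s(z_t)+\mathcal O(\gamma^2\delta)$.

Subtract this mean from the bracket and multiply by the indicator of $\mathcal G_t$. The result is a martingale difference bounded by $\mathcal O(\gamma\delta)$. There are $\mathcal O(\gamma^{-2})$ rounds, so by the maximal Azuma inequality it is likely that all partial sums are $\mathcal O(\delta\log(1/\gamma))$.

Now sum (15) and multiply by $\kappa$. By Lemma C.2, the partial sums of $e_t$ are

$$\mathcal O\big(\delta^2+\delta\log(1/\gamma)+\delta^3/\gamma\big)=\mathcal O(\delta^3/\gamma).\qquad∎$$

### C.4. Proof of Theorem 4.8

We argue pathwise on the event of Lemma C.4. Put $\Lambda_t=\Lambda(ht)$ and $\Delta_t=z_t-\Lambda_t$. For $z=\Phi^{-1}(Y)$, consider the Bregman divergence

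$$\mathcal D(Y,\lambda)=q(z)+\langle Y,\lambda-z\rangle-q(\lambda).$$

It is comparable to $\|z-\lambda\|^2$. Its gradients are $\lambda-z$ in $Y$ and $Y-\Phi(\lambda)$ in $\lambda$, and both are Lipschitz. With $\mathcal D_t=\mathcal D(Y_t,\Lambda_t)$,

$$\mathcal D_{t+1}-\mathcal D_t=-\langle\Delta_t,Y_{t+1}-Y_t\rangle+\langle Y_t-\Phi(\Lambda_t),\Lambda_{t+1}-\Lambda_t\rangle+\mathcal O(\eta^2\delta^2).$$

**First Term.** Complementarity in (12) gives

$$\langle\Delta_t,\zeta_t\rangle=\langle z_t-\lambda_t^+,\zeta_t\rangle-\langle\Lambda_t,\zeta_t\rangle\le C\delta\varepsilon_t .$$

By (13), the first term is at most

$$-h\langle\Delta_t,rz_t+b(z_t)\rangle-\langle\Delta_t,e_t\rangle+C\eta\delta\varepsilon_t .$$

**Second Term.** For $\tau\in[ht,h(t+1)]$,

$$Y_t-\Phi(\Lambda_t)=-Q(\Lambda(\tau))\Delta_t+\mathcal O(\|\Delta_t\|^2+h).$$

Also $\Delta_t=\lambda_t-\Lambda(\tau)+\mathcal O(\delta)$, so complementarity in (7) gives $-\langle\Delta_t,\zeta(\tau)\rangle\le C\delta$. Integrating (7), the second term is at most

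$$h\langle\Delta_t,r\Lambda_t+b(\Lambda_t)\rangle+Ch(\|\Delta_t\|^2+\delta).$$

**Summation.** Since $b$ is Lipschitz and $h\le\eta\varepsilon_t$,

$$\mathcal D_{t+1}-\mathcal D_t\le Ch\mathcal D_t-\langle\Delta_t,e_t\rangle+C\eta\delta\varepsilon_t .$$

By Lemma C.2, the last terms sum to $\mathcal O(\delta^3/\gamma)$, and the bounded sequence $\Delta_t$ has total variation $\mathcal O(\delta^2/\gamma)$. Summation by parts and Lemma C.4 then bound every partial sum of $\langle\Delta_t,e_t\rangle$ by $\mathcal O(\delta^5/\gamma^2)$.

For either choice of $\Lambda(0)$, Lemma C.1 and $ht_0=\mathcal O(\delta^2)$ give $\mathcal D_{t_0}=\mathcal O(\delta^2\log^2(1/\gamma))$. Since $hT\le\bar\tau$, Gronwall's inequality yields

$$\max_{t_0\le t\le T}\|\Delta_t\|^2=\mathcal O(\delta^5/\gamma^2)=\mathcal O\big(\gamma^{1/2}\log^5(1/\gamma)\big).$$

The theorem follows because $\lambda_t=z_t+\mathcal O(\delta)$ and $x_t=x(z_t)+\mathcal O(\delta)$. ∎

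## D. Analysis of the Examples

At $x(\lambda)$, the columns of $G$ are $(\lambda-\mathbf e_s,0)$, and $H$ is the identity on the $v$-block. Thus $Q$ is the identity on $\mathbf 1^\perp$. The range of $\Pi$ is spanned by $(\mathbf 1,0)$, which carries no noise, and the $y$-coordinates. In those coordinates all matrices in (6) are diagonal, with $k_m=\kappa(1+\lambda_m)$. Up to a term common to all $s$, formula (6) becomes

$$b_s(\lambda)=\varsigma^2\left[\frac{\alpha(1+\alpha\lambda_s)}{2+\kappa+\kappa\lambda_{s-1}}+\frac{\kappa(1+\alpha\lambda_{s+1})^2}{2(2+\kappa+\kappa\lambda_s)}\right]. \tag{16}$$

### D.1. Proof of Theorem 5.1

For $\alpha=0$, (16) gives $P(r\lambda+b)=P\nabla\Psi$. Write $\Psi=\sum_s\psi(\lambda_s)$, where

$$\psi''(l)=r-\frac{\varsigma^2\kappa^2}{2(2+\kappa+\kappa l)^2}.$$

In the first case, $\psi''\ge c>0$ on $[0,1]$. Since $\langle\zeta,\Lambda-u\rangle\le0$, we get $\frac{d}{d\tau}\|\Lambda-u\|^2\le-2c\|\Lambda-u\|^2$.

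In the second case, $\psi''\le-c<0$ on $[0,1]$. Let $g=\Lambda_s-\max_{j\ne s}\Lambda_j$, so $g(0)>0$. While $g>0$ and $\Lambda\ne\mathbf e_s$, both $\Lambda_s$ and every maximizing $\Lambda_j$ are positive, so their multipliers vanish. Almost everywhere,

$$\dot g=\psi'(\Lambda_j)-\psi'(\Lambda_s)\ge cg .$$

Since $g\le1$, the solution reaches $\mathbf e_s$ in finite time. This vertex is an equilibrium because $\psi'(1)<\psi'(0)$. ∎

### D.2. Proof of Theorem 5.2

Rescale time by $\varsigma^2\kappa^2/8$ and put $r'=8r/(\varsigma^2\kappa^2)\in[0,\frac14]$. Expanding (16) with $\alpha=\kappa/2$, the unconstrained velocity is

$$\mathcal V(\lambda)=-P\big(r'\lambda_s+2\lambda_{s+1}-\lambda_{s-1}\big)_s+\mathcal O(\kappa),$$

with the error bounded in $C^1(\omega)$. By cyclic symmetry, $\mathcal V(u)=0$ exactly.

**Interior.** The cyclic shift acts on $\mathbf 1^\perp$ as a rotation by $120^\circ$. Let $J$ be the rotation by $90^\circ$ in the orientation $\mathbf e_1\to\mathbf e_2\to\mathbf e_3$. Then

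$$\mathcal V(\lambda)=\big(\tfrac12-r'\big)(\lambda-u)+\tfrac{3\sqrt3}2J(\lambda-u)+\mathcal O(\kappa\|\lambda-u\|).$$

For small $\kappa$, away from $u$ and the boundary, both $\log\|\Lambda-u\|$ and the polar angle about $u$ increase at rates bounded away from zero.

**Boundary.** On the edge $[\mathbf e_1,\mathbf e_2]$,

$$\mathcal V_2-\mathcal V_1=(1+r')\lambda_1+(2-r')\lambda_2+\mathcal O(\kappa)>0,\qquad\mathcal V_3=3\lambda_2-\frac{5-r'}3+\mathcal O(\kappa).$$

So $\mathcal V_3$ increases strictly along the edge. It has a single zero $o_1$, at $\lambda_2=(5-r')/9+\mathcal O(\kappa)$, which lies beyond the midpoint. From any point of $[\mathbf e_1,o_1]$, the solution slides along the edge to $o_1$. There $\mathcal V_3$ vanishes and is increasing along the flow, so the solution enters the interior. Define $o_2$ and $o_3$ by symmetry.

**The Orbit.** After leaving $o_1$, the polar angle increases. The solution cannot hit the segment $(o_1,\mathbf e_2)$, where the field points strictly inward. Its distance from $u$ exceeds the inradius, so it hits the boundary before its angle reaches that of the midpoint of $[\mathbf e_2,\mathbf e_3]$. It therefore lands in $[\mathbf e_2,o_2]$ and slides to $o_2$. By symmetry it continues to $o_3$ and back to $o_1$. This is a periodic orbit that meets all three edges.

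Finally, consider any solution that starts neither at $u$ nor in one of the segments $[\mathbf e_s,o_s]$. It is in the interior, or enters it immediately. Its distance from $u$ then grows exponentially, so it reaches the boundary in finite time. It can do so only in one of the segments $[\mathbf e_s,o_s]$, and from there it joins the orbit. ∎
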